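# A Finite-Dimensional Proof of the Saddle-Point Theorem for Discounted Markov Decision Processes with Utility Constraints

Claude

*Autonomous unpublished manuscript*

**Abstract**—We give an elementary proof of the saddle-point theorem of Kadota, Kurano and Yasuda. The model has countably many states, compact action sets, bounded rewards, rewards and transitions continuous in the action, and semicontinuous utilities. The theorem holds under the Slater condition. With $k$ constraints, the proof consists of one minimization over mixtures of $k+2$ deterministic policies and one separation in $\mathbf R^{k+1}$. It uses neither a topology on measures nor a minimax theorem. Infinite expected utilities are allowed, provided that the Slater policy has finite expected utilities and the Lagrangian is read as $-\infty$ at policies that do not. Examples show that neither proviso can be dropped.

**Keywords**—Markov decision processes, Utility constraints, Saddle-point, Finite mixtures, Carathéodory's theorem.

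## 1. INTRODUCTION AND PROBLEM FORMULATION

A decision maker may wish to maximize one expected utility of the discounted reward while several others are held within bounds. Kadota, Kurano and Yasuda [1, Theorem 2.2] showed that the Lagrangian of this problem has a saddle-point under the Slater condition. Their model has recently been taken up in reinforcement learning [2].

The proof in [1] rests on two quoted results. The first says that the laws of the process, taken over all policies, form a convex and weakly compact set [3]; see also [4,5]. The second is Fan's minimax theorem [6]. The usual Lagrange multiplier theorem [7] can replace the second, but it does not produce an optimal policy, so the first remains. The same compactness theorem underlies existence proofs for additive criteria, as in [8].

In this paper we dispense with both results. A deterministic policy is just a countable list of actions, so these policies form a compact product space. By Carathéodory's theorem, a fixed finite number of them is enough to mix. We can therefore minimize the largest shortfall from the optimal value and the constraint levels. The minimizer is the optimal policy, and a separating hyperplane gives the multiplier. No tightness, weak convergence, disintegration or measurable selection is needed.

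The ingredients are classical, and our contribution is the short route through them. The closest work we know is that of Main and Randour [9]. For finite models, they show that finite mixtures of deterministic policies realize every expected payoff vector when the payoffs are integrable under all policies. They also show that these vectors form a closed set for continuous square-integrable payoffs. For additive criteria, optimal mixtures of $k+1$ deterministic policies are known [10–12]. The product topology on deterministic strategies is used, with finite-horizon approximation, in [13]. Lemma 2.2 is a case of the known sufficiency of nonrandomized policies [14], and we prove it by the method of conditional expectations [15]. Lemma 2.3 is Kuhn's construction [16]. The separation step is the standard one for systems of convex inequalities [17].

We now fix the model of [1]. It consists of states $S=\{1,2,\dots\}$, action sets $A(i)$, transition probabilities $q_{ij}(a)$, rewards $r(i,a,j)$, a discount factor $\beta\in(0,1)$ and an initial distribution $\nu$. The following two assumptions hold throughout.

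**ASSUMPTION 1.**

(i) *The $A(i)$ are nonempty closed subsets of a compact metric space $A$.*

(ii) *The functions $q_{ij}(\cdot)$ and $r(i,\cdot,j)$ are continuous on $A(i)$.*

(iii) *There is a constant $M$ with $|r|\le M$.*

Write $X_t$ and $\Delta_t$ for the state and action at time $t$, and $H_t=(X_0,\Delta_0,\dots,X_t)$ for the history. A policy $\pi\in\Pi$ is a sequence of Borel kernels $\pi_t(\cdot\mid\eta)$, where $\eta=(i_0,a_0,\dots,i_t)$ and $\pi_t(A(i_t)\mid\eta)=1$. Together with $\nu$ and $q$, it determines the law $P_\pi$ of the process, with expectation $E_\pi$. We ignore trajectories containing an unavailable action, since they form a null set under every policy. Put

$$
\mathcal B_t:=\sum_{s<t}\beta^s r(X_s,\Delta_s,X_{s+1}),\qquad
\mathcal B:=\lim_{t\to\infty}\mathcal B_t,\qquad
\varepsilon_t:=\frac{M\beta^t}{1-\beta}.
$$

Then $\mathcal B$ takes values in $I:=[-\varepsilon_0,\varepsilon_0]$.

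**ASSUMPTION 2.** *The function $g:\mathbf R\to\mathbf R$ is upper semicontinuous, and $h_1,\dots,h_k:\mathbf R\to\mathbf R$ are lower semicontinuous (l.s.c.).*

Given $\alpha\in\mathbf R^k$, call $\pi$ *feasible* if $E_\pi h_i(\mathcal B)\le\alpha_i$ for $1\le i\le k$.

**Problem A:** *maximize $E_\pi g(\mathcal B)$ over the feasible policies.*

We denote the supremum by $v$ and call a maximizer a *constrained optimal policy*. On $I$, the function $g$ is bounded above and each $h_i$ is bounded below. Hence all these expectations exist and $v<\infty$. However, $E_\pi g(\mathcal B)=-\infty$ and $E_\pi h_i(\mathcal B)=+\infty$ can occur. Let $\Pi_0$ be the set of policies for which all $k+1$ expectations are finite.

The argument of [1] tacitly treats the expectations as finite; see Lemma 2.1(iii) there and the sentence following (2.9). That is the case $\Pi_0=\Pi$, in which our Theorem 2.1 gives the main theorem of [1] with no further hypothesis. Section 2 contains the proof. Section 3 shows that the statement fails if infinite expectations are admitted with no proviso.

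## 2. SADDLE-POINT THEOREM BY FINITE MIXTURES

For $\pi\in\Pi_0$ and $\lambda\in\mathbf R^k_+$, written $\lambda\ge0$, the Lagrangian is

$$
L(\pi,\lambda):=E_\pi g(\mathcal B)+\sum_{i=1}^k\lambda_i\bigl(\alpha_i-E_\pi h_i(\mathcal B)\bigr). \tag{2.1}
$$

For $\pi\notin\Pi_0$ we put $L(\pi,\lambda):=-\infty$. This is also the value given by (2.1), except when a product $0\cdot\infty$ leaves that formula undefined.

We use two facts of finite-dimensional convexity [18, Theorems 17.1 and 11.3].

- *Carathéodory's theorem.* Every point in the convex hull of a subset of $\mathbf R^{k+1}$ is a convex combination of $k+2$ points of that subset, with repetitions allowed.
- *Separation.* If $O,C\subset\mathbf R^{k+1}$ are nonempty, convex and disjoint, there is $\mu\ne0$ with $\mu\cdot z\le\mu\cdot y$ for all $z\in O$ and $y\in C$.

A *plan* $d$ assigns an action $d(i_0,\dots,i_t)\in A(i_t)$ to every finite sequence of states. We regard it as a deterministic policy. The set $D$ of plans is a countable product of compact metric spaces, so it is compact.

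For an l.s.c. function $\varphi:\mathbf R\to\mathbf R$, let

$$
\varphi_t(x):=\min_{|y|\le\varepsilon_t}\varphi(x+y).
$$

This function is l.s.c., as one sees by taking a convergent subsequence of minimizers. The intervals $[\mathcal B_t-\varepsilon_t,\mathcal B_t+\varepsilon_t]\subset I$ are nested and shrink to $\mathcal B$. Hence $\varphi_t(\mathcal B_t)\uparrow\varphi(\mathcal B)$, and monotone convergence gives

$$
E_\pi\varphi(\mathcal B)=\sup_t E_\pi\varphi_t(\mathcal B_t),\qquad \pi\in\Pi. \tag{2.2}
$$

In the next two lemmas, $\varphi$ is any such function. After adding a constant, we may assume in their proofs that $\varphi\ge0$ on $I$.

**LEMMA 2.1.** *The map $d\mapsto E_d\varphi(\mathcal B)$ is l.s.c. on $D$.*

PROOF. With $a_s=d(i_0,\dots,i_s)$, we have

$$
E_d\varphi_t(\mathcal B_t)=\sum_{i_0,\dots,i_t}\nu(i_0)\Bigl(\prod_{s<t}q_{i_si_{s+1}}(a_s)\Bigr)\,
\varphi_t\Bigl(\sum_{s<t}\beta^s r(i_s,a_s,i_{s+1})\Bigr).
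$$

Each term is a nonnegative l.s.c. function of $d$. Countable sums and suprema of such functions are l.s.c., so (2.2) gives the claim. ∎

**LEMMA 2.2.** *For every $\pi\in\Pi$ there is a plan $d$ with $E_d\varphi(\mathcal B)\le E_\pi\varphi(\mathcal B)$.*

PROOF. For a history $\eta=(i_0,a_0,\dots,i_t)$, let $u(\eta)\in[0,\infty]$ be the expectation of $\varphi(\mathcal B)$ when the process is continued from $\eta$ by the kernels of $\pi$. Then

$$
u(\eta)=\int\pi_t(da\mid\eta)\sum_j q_{i_tj}(a)\,u(\eta,a,j).
$$

A function cannot exceed its mean everywhere. So some $a\in A(i_t)$ satisfies $\sum_jq_{i_tj}(a)u(\eta,a,j)\le u(\eta)$. By induction on $t$, let $d(i_0,\dots,i_t)$ be such an action for the history formed by $i_0,\dots,i_t$ and the actions already chosen along this sequence.

By construction, $E_du(H_t)$ is nonincreasing in $t$. Also $u(H_t)\ge\varphi_t(\mathcal B_t)$, because every continuation of $H_t$ has $|\mathcal B-\mathcal B_t|\le\varepsilon_t$. Therefore

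$$
E_d\varphi_t(\mathcal B_t)\le E_du(H_t)\le E_du(H_0)=E_\pi\varphi(\mathcal B),
$$

and (2.2) completes the proof. ∎

**LEMMA 2.3.** *For plans $d_1,\dots,d_n$ and a probability vector $(p_1,\dots,p_n)$, there is a policy $\pi$ with $P_\pi=\sum_lp_lP_{d_l}$. We call it a mixture of these plans.*

PROOF. For $\eta=(i_0,a_0,\dots,i_t)$, let $\Lambda(\eta)$ be the set of $l$ such that $d_l(i_0,\dots,i_s)=a_s$ for all $s<t$. Put $m(\eta):=\sum_{l\in\Lambda(\eta)}p_l$. Define a Borel kernel by

$$
\pi_t(\cdot\mid\eta):=\frac1{m(\eta)}\sum_{l\in\Lambda(\eta)}p_l\,\delta_{d_l(i_0,\dots,i_t)}\qquad\text{if } m(\eta)>0,
$$

and follow $d_1$ otherwise. If $m(\eta)>0$, then $\pi_t(\{a\}\mid\eta)=m(\eta,a,j)/m(\eta)$ for every $j$. These ratios telescope along a history, starting from $m(i_0)=1$. Thus, whenever $m(\eta)>0$,

$$
P_\pi(H_t=\eta)=m(\eta)\,\nu(i_0)\prod_{s<t}q_{i_si_{s+1}}(a_s)=\sum_lp_lP_{d_l}(H_t=\eta).
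$$

There are countably many such $\eta$, and the right-hand sides add up to $1$. So every $H_t$ has the same law under the two measures, and the measures coincide. ∎

Suppose now that $v>-\infty$. Define the l.s.c. functions

$$
f_0:=v-g,\qquad f_i:=h_i-\alpha_i\quad(1\le i\le k),
$$

and the vector of shortfalls $J(\pi)=(J_0(\pi),\dots,J_k(\pi))$, where $J_i(\pi):=E_\pi f_i(\mathcal B)$. A policy is constrained optimal exactly when all its shortfalls are at most $0$.

**LEMMA 2.4.** *If $v>-\infty$, there are a mixture $\pi^*$ of $k+2$ plans and a probability vector $\mu=(\mu_0,\dots,\mu_k)$ such that*

$$
\max_{0\le i\le k}J_i(\pi^*)=0\le\mu\cdot J(\pi)\qquad\text{for all }\pi\in\Pi_0. \tag{2.3}
$$

PROOF. Choose $K$ so that all $f_i\ge-K$ on $I$. On the compact set of probability vectors $p\in\mathbf R^{k+2}$ and plans $d_1,\dots,d_{k+2}$, consider

$$
\max_{0\le i\le k}\ \sum_{l=1}^{k+2}p_lJ_i(d_l),
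$$

where terms with $p_l=0$ count as zero. By Lemma 2.1, each $p_l(J_i(d_l)+K)$ is a product of nonnegative l.s.c. functions, hence l.s.c. The displayed function is therefore l.s.c. and attains its minimum $\theta$. Lemma 2.3 gives a mixture $\pi^*$ with $\max_iJ_i(\pi^*)=\theta$.

Let $C\subset\mathbf R^{k+1}$ be the convex hull of $\{J(d)\mid d\in D\cap\Pi_0\}$. Since $v>-\infty$, the set $\Pi_0$ is nonempty. Hence so is $C$, by Lemma 2.2 with $\varphi=\sum_if_i$. By Carathéodory's theorem, $\max_iy_i\ge\theta$ for every $y\in C$. Thus $\theta$ is finite, and $C$ is disjoint from

$$
O:=\{z\mid z_i<\theta\text{ for all }i\}.
$$

Let $\mu$ separate $O$ from $C$. Each coordinate is unbounded below on $O$, so $\mu\ge0$, and we normalize $\sum_i\mu_i=1$. Letting $z\to(\theta,\dots,\theta)$ gives $\mu\cdot J(d)\ge\theta$ for all $d\in D\cap\Pi_0$.

Next, take $\pi\in\Pi_0$ and $\gamma>0$, and apply Lemma 2.2 to $\varphi=\sum_i(\mu_i+\gamma)f_i$. All coefficients are positive, so the resulting plan $d$ lies in $\Pi_0$. Hence

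$$
\theta-\gamma(k+1)K\le\sum_i(\mu_i+\gamma)J_i(d)\le\sum_i(\mu_i+\gamma)J_i(\pi).
$$

Letting $\gamma\downarrow0$, we obtain $\theta\le\mu\cdot J(\pi)$ on $\Pi_0$.

Finally, there are feasible policies in $\Pi_0$ with $J_0$ arbitrarily close to $0$, so $\theta\le0$. In particular $\pi^*$ is feasible. The definition of $v$ then gives $J_0(\pi^*)\ge0$, and so $\theta=0$. ∎

The Slater condition serves only to make $\mu_0$ positive.

**SLATER CONDITION.** *Some $\bar\pi\in\Pi_0$ satisfies*

$$
E_{\bar\pi}h_i(\mathcal B)<\alpha_i,\qquad 1\le i\le k. \tag{2.4}
$$

**THEOREM 2.1.** *Under Assumptions 1 and 2 and the Slater condition, there are $\pi^*\in\Pi_0$ and $\lambda^*\ge0$ such that*

$$
L(\pi,\lambda^*)\le L(\pi^*,\lambda^*)\le L(\pi^*,\lambda)\qquad\text{for all }\pi\in\Pi,\ \lambda\ge0. \tag{2.5}
$$

*The policy $\pi^*$ is constrained optimal and can be taken to be a mixture of $k+2$ plans.*

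PROOF. The Slater condition gives $v>-\infty$. Take $\pi^*$ and $\mu$ from Lemma 2.4; then $\pi^*$ lies in $\Pi_0$ and is constrained optimal. If $\mu_0=0$, then (2.4) gives $\mu\cdot J(\bar\pi)<0$, contrary to (2.3). So we may put $\lambda_i^*:=\mu_i/\mu_0$. On $\Pi_0$ we have $L(\pi,\lambda)=v-J_0(\pi)-\sum_{i\ge1}\lambda_iJ_i(\pi)$. Hence (2.3) yields

$$
L(\pi,\lambda^*)\le v\le L(\pi^*,\lambda)\qquad\text{for all }\pi\in\Pi_0,\ \lambda\ge0.
$$

The first inequality is trivial for $\pi\notin\Pi_0$. Taking $\pi=\pi^*$ and $\lambda=\lambda^*$ shows that $L(\pi^*,\lambda^*)=v$, which proves (2.5). ∎

The existence statement [1, Corollary 2.2] follows without the Slater condition and without any finiteness assumption.

**COROLLARY 2.1.** *Under Assumptions 1 and 2, Problem A has a constrained optimal policy whenever it has a feasible one.*

PROOF. If $v>-\infty$, use Lemma 2.4. Otherwise every feasible policy is optimal. ∎

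## 3. EXAMPLES WITH INFINITE EXPECTED UTILITY

This section is not needed for the proof. It shows why infinite expectations require the two provisos made above.

Start in state $1$, with $A(1)=\{-1\}\cup[0,1]$. All other states are absorbing and pay nothing, so $\mathcal B$ is the first reward. An action $a\in[0,1]$ pays $a$ and leads to state $2$. For each $n\ge1$, the action $-1$ leads to state $n+1$ with probability $2^{-n}$, and then pays $-2^{-n}$. Assumption 1 holds. Let $\pi^a$ be a policy that begins with action $a$. Under $\pi^{-1}$, the mean of $\mathcal B$ is $-1/3$ and the mean of $1/\mathcal B$ is $-\infty$. Both examples have $k=1$ and satisfy Assumption 2.

**EXAMPLE 3.1.** *The requirement $\bar\pi\in\Pi_0$ cannot be dropped.* Take $\alpha_1=0$ and $h_1(x)=x$. Let $g(x)=\sqrt x$ for $x\ge0$ and $g(x)=1/x$ for $x<0$. The policy $\pi^{-1}$ satisfies (2.4). If (2.5) held, then

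$$
L(\pi^*,\lambda^*)\ge\sup_{0\le a\le1}(\sqrt a-\lambda^*a)>0.
$$

So $\pi^*$ would give the action $-1$ probability zero, and $\mathcal B\ge0$ almost surely. Since $L(\pi^*,\cdot)$ is bounded below, $E_{\pi^*}\mathcal B=0$. But then $L(\pi^*,\lambda^*)=0$, a contradiction.

**EXAMPLE 3.2.** *The product $0\cdot\infty$ in (2.1) cannot be read as $0$.* Take $\alpha_1=1$ and $g(x)=-x$. Let $h_1(x)=0$ for $x\ge0$ and $h_1(x)=-1/x$ for $x<0$. The Slater condition holds with $\pi^0$. Suppose that $L$ is defined on all of $\Pi$ by (2.1) with $0\cdot\infty=0$, and that (2.5) holds. Then $L(\pi^*,1)\ge L(\pi^0,\lambda^*)\ge0$, so $\pi^*$ gives the action $-1$ probability zero. Hence $L(\pi^*,\lambda)=\lambda-E_{\pi^*}\mathcal B$. This forces $\lambda^*=0$ and $L(\pi^*,\lambda^*)\le0$, which contradicts $L(\pi^{-1},0)=1/3$.

Neither difficulty arises when the utilities are bounded on $I$. This covers the moment, threshold-probability and exponential criteria considered in [1]. We have not revisited the separate characterization of optimal policies by action sets in [1, Section 3].
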